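\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ot}{\otimes}
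\newcommand{\pn}{\partial_\nu}

\begin{document}

\title{\bf Observability of Moments and State Observation in Distribution for Linear Stochastic Hyperbolic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We ask what the boundary observation of a stochastic hyperbolic equation says about its random initial state when the Brownian motion is not observed. One record does not determine the state in general. We consider linear equations with multiplicative noise and bounded deterministic coefficients, under the convexity condition used for global Carleman estimates. We show that the $m$-point correlation of the normal derivative determines the $m$-th moment of the initial state, with Lipschitz stability. For time-independent coefficients, the threshold time for this estimate depends neither on $m$ nor on the noise coefficient: it is the observability time of the equation without noise. Beyond this time the law of the observation determines the law of the initial state, provided the latter is determined by its moments. For time-dependent coefficients we prove the estimate in a time proportional to $m$. For all but countably many noise intensities, we also prove it in any time and any geometry in which the equation without noise is observable.
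\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification}. Primary 93B07, 60H15; Secondary 35R30.

\medskip

\noindent{\bf Key Words}. Stochastic hyperbolic equation, observability in distribution, state observation problem, moment equations, Carleman estimate.

\section{Introduction}

Throughout, $G\subset\R^n$ ($n\ge1$) is a bounded domain with smooth boundary $\Gamma$ and outward unit normal $\nu$, and $\Gamma_0$ is a nonempty open part of $\Gamma$. We fix a symmetric matrix $(b^{ij})$ which is smooth and positive definite on $\overline G$, and write $\cL z=\sum_{i,j}(b^{ij}z_i)_j$, where the subscripts stand for derivatives in $x$. For $T>0$ put
\[
Q=(0,T)\times G,\qquad \Sigma_0=(0,T)\times\Gamma_0,\qquad H=H_0^1(G)\times L^2(G),\qquad Y_T=L^2(\Sigma_0).
\]
The norm of $H$ is given by $|(u,v)|^2=\int_G(\sum_{i,j}b^{ij}u_iu_j+v^2)dx$. All tensor products are Hilbert tensor products, so that $Y_T^{\ot m}=L^2(\Sigma_0^m)$.

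Let $B$ be a real Brownian motion relative to a filtered probability space $(\Omega,\cF,\{\cF_t\}_{t\ge0},\mathbb P)$. We study the equation
\begin{equation}\label{eq}
\left\{
\begin{array}{ll}
dz_t-\cL z\,dt=(b_1z_t+b_2\cdot\nabla z+b_3z)\,dt+b_4z\,dB(t)&\text{in }(0,\infty)\times G,\\[1mm]
z=0&\text{on }(0,\infty)\times\Gamma,\\[1mm]
(z(0),z_t(0))=Z_0.&
\end{array}\right.
\end{equation}
The coefficients are \emph{deterministic}, with
\[
b_1,b_3,b_4\in L^\infty((0,\infty)\times G),\qquad b_2\in L^\infty((0,\infty)\times G;\R^n).
\]
The initial state $Z_0\in L^2(\Omega,\cF_0,\mathbb P;H)$ is random, and it is independent of $B$. The equation has a unique adapted solution $Z=(z,z_t)$ with continuous paths in $H$, and the \emph{observation}
\[
y=\pn z|_{\Sigma_0}
\]
belongs to $L^2(\Omega;Y_T)$; see \cite{Zhang,Lu}. The observation produced by a second initial state $\hat Z_0$ is denoted by $\hat y$.

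Our geometric assumption is the one of \cite{FYZ,Lu}, with a smooth weight.

\begin{condition}\label{cond}
There are a positive function $d\in C^\infty(\overline G)$ without critical points in $\overline G$, and a constant $\gamma>0$, such that
\[
\sum_{i,j,i',j'}\Big[2b^{ij'}(b^{i'j}d_{i'})_{j'}-b^{ij}_{j'}b^{i'j'}d_{i'}\Big]\zeta^i\zeta^j\ge\gamma\sum_{i,j}b^{ij}\zeta^i\zeta^j\qquad\text{for }(x,\zeta)\in\overline G\times\R^n,
\]
and $\Gamma_0$ contains the set $\{x\in\Gamma:\ \sum_{i,j}b^{ij}d_i\nu^j>0\}$.
\end{condition}

For $\cL=\Delta$ the model is $d=|x-x_0|^2$ with $x_0\notin\overline G$. After multiplying $d$ by a large constant, we may and do assume that
\begin{equation}\label{norm}
\gamma\ge4,\qquad \frac14\sum_{i,j}b^{ij}d_id_j\ge R_1^2:=\max_{\overline G}d\quad\text{on }\overline G.
\end{equation}
We set $T_0=2R_1$. A special case of L\"u's observability estimate \cite[Theorem 1.1]{Lu} says that
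\begin{equation}\label{lu}
\E|Z_0-\hat Z_0|_H^2\le C\,\E|y-\hat y|_{Y_T}^2\qquad\text{if }T>T_0.
\end{equation}
This is the basis of the solution of the state observation problem in \cite{Lu}.

The two solutions compared in \eqref{lu} are driven by the same Brownian path. Thus \eqref{lu} identifies the state from the pair $(y,B)$. An observer on the boundary records only $y$, and this is a real loss: different deterministic initial states may produce observations with mutually absolutely continuous laws (Proposition \ref{single}). What such an observer can learn, by repeating the experiment, is the law of $y$. This leads to our question.

\begin{quote}
\emph{Does the law of the observation determine the law of the initial state, and for how long does one have to observe?}
\end{quote}

We approach it through the following estimate of order $m\ge1$:
\begin{equation}\label{main}
\big|\E Z_0^{\ot m}-\E\hat Z_0^{\ot m}\big|_{H^{\ot m}}\le C\,\big|\E y^{\ot m}-\E\hat y^{\ot m}\big|_{L^2(\Sigma_0^m)}.
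\end{equation}
We say that \eqref{main} \emph{holds} if one constant $C$ serves for all $Z_0,\hat Z_0\in L^{\max(m,2)}(\Omega,\cF_0,\mathbb P;H)$. The constant may depend on $m$, $T$, the geometry and the coefficients. Here $\E y^{\ot m}$ is the correlation function $\E[y(t_1,x_1)\cdots y(t_m,x_m)]$. Both sides of \eqref{main} depend only on the laws of the two experiments, and not on how they are coupled.

For $m=1$ the expectation removes the noise. Then \eqref{main} is the classical inequality
\begin{equation}\label{det}
|\xi|_H\le C|\cO_T\xi|_{Y_T}\qquad\text{for all }\xi\in H,
\end{equation}
where $\cO_T\xi$ is the observation for \eqref{eq} with $b_4=0$ and $Z_0=\xi$. Let $T_*$ be the infimum of the times $T$ for which \eqref{det} holds. It does not depend on $b_4$, and $T_*\le T_0$ under Condition \ref{cond}. For $m\ge2$ the noise contributes to $\E y^{\ot m}$. Its contribution depends on the unknown state and need not be small. Our first result shows that it nevertheless costs no observation time.

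\begin{theorem}\label{th1}
Assume Condition \ref{cond}, and let $b_1,\dots,b_4$ be independent of $t$. If $T>T_*$, then \eqref{main} holds for every $m\ge1$. If $T<T_*$, it holds for no $m\ge1$.
\end{theorem}

The second result allows the coefficients to depend on time.

\begin{theorem}\label{th2}
Let $b_1,\dots,b_4$ be bounded deterministic functions of $(t,x)$.
\begin{enumerate}
\item[\rm(i)] Under Condition \ref{cond}, the estimate \eqref{main} of order $m$ holds for every $T>mT_0$.
\item[\rm(ii)] Let $\Gamma_0$ and $T$ be such that \eqref{det} holds; Condition \ref{cond} is not assumed. There is an at most countable set $\cS\subset\R$ such that, for every real $\sigma\notin\cS$, the equation with noise coefficient $\sigma b_4$ satisfies \eqref{main} for every $m\ge1$.
\end{enumerate}
\end{theorem}

Call a probability measure $\mu$ on $H$ \emph{determinate} if $\int|\xi|^md\mu<\infty$ for all $m$, and no other measure with this property has the same tensors $\int\xi^{\ot m}d\mu$. This is so when $\int e^{\varepsilon|\xi|}d\mu<\infty$ for some $\varepsilon>0$, because then the law of each linear functional is determined by its moments. In particular, Gaussian laws and laws with bounded support are determinate.

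\begin{corollary}\label{cor}
Let the law of $Z_0$ be determinate, and let $\hat Z_0\in L^2(\Omega,\cF_0,\mathbb P;H)$ be arbitrary. Then $Z_0$ and $\hat Z_0$ have the same law in each of the following cases.
\begin{enumerate}
\item[\rm(a)] The hypotheses of Theorem \ref{th1} hold, and $y$, $\hat y$ have the same law in $Y_T$ for one $T>T_*$.
\item[\rm(b)] The hypotheses of Theorem \ref{th2}{\rm(ii)} hold with $\sigma\notin\cS$, and $y$, $\hat y$ have the same law in $Y_T$.
\item[\rm(c)] Condition \ref{cond} holds, and $y$, $\hat y$ have the same law in $Y_T$ for every $T$.
\end{enumerate}
\end{corollary}

\begin{remark}
Theorem \ref{th1} asks for no smallness, sign or regularity of $b_4$. In particular, $b_4$ may vanish near $\Gamma_0$. The threshold is $T_*$ rather than the Carleman time $T_0$. For example, let $G$ be a ball, $\Gamma_0=\Gamma$, $\cL=\Delta$ and $b_1=b_2=b_3=0$. Then the threshold is the diameter of $G$, for every $m$ and every $b_4(x)$.
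\end{remark}

\begin{remark}
Inequality \eqref{lu} with $\hat Z_0=0$ says that a nonzero \emph{nonnegative} tensor $\E Z_0^{\ot2}$ cannot be invisible. Estimate \eqref{main} concerns differences of such tensors, where cancellation is possible. Section \ref{sec6} gives an observable system in $\R^3$ in which this cancellation occurs.
\end{remark}

Observability estimates for stochastic hyperbolic equations begin with Zhang \cite{Zhang} and L\"u \cite{Lu}. Later work includes an internal estimate in $L^2(G)\times H^{-1}(G)$ \cite{FLLZ}, the determination of a random source together with the initial data \cite{LZ}, and unique continuation across characteristic surfaces \cite{LL}; see also \cite{LW}. The estimates of \cite{Zhang,Lu,FLLZ} allow random coefficients, which we do not. Like \eqref{lu}, they compare solutions with a common noise path. The identification of the strength of an additive random source from the boundary flux is treated in \cite{WYZ}.

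The property in Corollary \ref{cor} is known in other settings. Van Handel \cite{vH} calls a hidden Markov model observable when different initial laws give different laws of the observation. For compact state spaces he shows that this implies stability of the filter. He also points out that the property is hard to verify outside a few classes of models, such as finite state and linear Gaussian ones. Kim and Mehta \cite{KM} give a dual characterization. For finite dimensional linear systems with additive noise, Massiani et al.\ \cite{Mas} show that it is equivalent to observability of the system without noise. The closest in method is the work of Zeng et al.\ \cite{Zeng}, which recovers moment-determinate initial laws of deterministic finite dimensional systems by means of tensor systems. We know of no earlier result of the type \eqref{main} with $m\ge2$, or of the type of Corollary \ref{cor}, for a hyperbolic equation with multiplicative noise.

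The main new step is Proposition \ref{fact}. It shows that a part of the $m$-point correlation is the image of the boundary trace of a single \emph{deterministic} wave, which takes values in $H^{\ot(m-1)}$ and has an operator-valued potential. This gives the time $mT_0$. To remove the factor $m$ we use compactness. As observed in \cite[Section 6]{Lu}, the usual compact embedding fails for spaces of adapted processes. For moments we recover a substitute by induction on $m$ (Proposition \ref{high}), in a way suggested by the HVZ theorem for many-body operators \cite[Section XIII.5]{RS}. The remaining tools are classical: closed moment equations for linear It\^o equations \cite{Kh}, the componentwise use of Carleman estimates for systems \cite{DZZ}, and the invariance argument for invisible solutions of Bardos, Lebeau and Rauch \cite{BLR}.

Section 2 sets up the moment operators and a vector-valued observability estimate. Theorems \ref{th1} and \ref{th2} are proved in Sections 3 and 4. Section 5 treats the state observation problem with unobserved noise and contains the proof of Corollary \ref{cor}. Section 6 lists what remains open.

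\section{Some Preliminaries}

A bounded operator $R$ between Hilbert spaces is \emph{bounded below} if $|x|\le C|Rx|$ for all $x$. It then has a bounded left inverse $R^\dagger$, and $I\ot R$ is bounded below too. If only $|x|\le C(|Rx|+|Px|)$ with $P$ of finite rank, then $R$ has finite dimensional kernel and closed range. In that case it is bounded below as soon as it is injective. All operator-valued functions of time below are strongly measurable and locally bounded, and their integrals are taken in the strong sense.

We first represent the observation as a stochastic integral. We use the hidden regularity estimate (\cite{LLT}, \cite[Proposition 2.1]{Lu}): if $du_t-\cL u\,dt=f\,dt+g\,dB$ and $u=0$ on $\Gamma$, then
\begin{equation}\label{hidden}
\E|\pn u|_{Y_T}^2\le C\,\E\Big(|(u(0),u_t(0))|_H^2+|f|_{L^2(Q)}^2+|g|_{L^2(Q)}^2\Big).
\end{equation}
Let $\Phi(t):H\to H$ be the solution operator, from time $0$ to time $t$, of \eqref{eq} with $b_4=0$. It has a bounded inverse, since that equation is well posed backward in time. By \eqref{hidden}, $\cO_T:H\to Y_T$ is bounded. Put
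\[
N(t)(u,v)=(0,b_4(t,\cdot)u),\qquad K(t)=\Phi(t)^{-1}N(t)\Phi(t).
\]
By Rellich's theorem, $N(t)$ and $K(t)$ are compact on $H$. Let $\pi_s$ be the multiplication by $1_{\{t>s\}}$ in $Y_T$. Let $P_k$ be the projection on the first $k$ Dirichlet eigenfunctions of $-\cL$. Acting on both components, it is an orthogonal projection of finite rank in $H$, and $P_k^\perp=I-P_k\to0$ strongly.

\begin{lemma}\label{rep}
The solution of \eqref{eq} is $Z(t)=\Phi(t)V(t)$, where $dV=K(t)V\,dB$ and $V(0)=Z_0$. Its observation is $y=\eta(T)$, where
\begin{equation}\label{eta}
\eta(t)=\cO_TZ_0+\int_0^t\pi_s\cO_TK(s)V(s)\,dB(s)\in Y_T.
\end{equation}
Similarly, let $u$ solve \eqref{eq} with $b_4=0$, initial state $\xi\in H$, and an additional drift $F\in L^2(Q)$. Then
\begin{equation}\label{duh}
\pn u|_{\Sigma_0}=\cO_T\xi+\int_0^T\pi_s\cO_T\Phi(s)^{-1}(0,F(s))\,ds.
\end{equation}
\end{lemma}

\begin{proof}
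The formula for $Z$ is variation of constants. Let $\cO_T^k\xi$ be the normal derivative on $\Sigma_0$ of the first component of $P_k\Phi(\cdot)\xi$. The normal derivative is a bounded operator on the range of $P_k$. Applying it to
\[
P_kZ(t)=P_k\Phi(t)Z_0+\int_0^tP_k\Phi(t)K(s)V(s)\,dB(s),
\]
we get the formula for $y$ with $\pn P_kz$ and $\cO_T^k$ in place of $y$ and $\cO_T$. Since $P_k$ commutes with $\cL$, we may apply \eqref{hidden} to $P_k^\perp z$. This gives $\pn P_kz\to y$ in $L^2(\Omega;Y_T)$, and in the same way $\cO_T^k\to\cO_T$ strongly. Dominated convergence yields the claim. The proof of \eqref{duh} is the same.
\end{proof}

Next we introduce the moment operators. Let $L(t)$ be bounded operators on a separable Hilbert space $\cH$. Write $L_i(t)$ for $L(t)$ acting on the $i$-th factor of a tensor power of $\cH$, and put
\[
L^{(m)}(t)=\sum_{1\le i<j\le m}L_i(t)L_j(t)\quad\text{on }\cH^{\ot m},\qquad L^{(1)}=0.
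\]
Separating the first factor, we have for $m\ge2$
\begin{equation}\label{split}
L^{(m)}=I\ot L^{(m-1)}+L\ot S_L,\qquad\text{where } S_L=\sum_{j=1}^{m-1}L_j\ \text{ on }\cH^{\ot(m-1)}.
\end{equation}
The solution of $\cE_m'=L^{(m)}\cE_m$, $\cE_m(0)=I$, is given by a norm convergent Picard series. It is invertible, because the equation can also be solved backward. Let $X^1,\dots,X^m$ solve $dX=LX\,dB$ with deterministic initial values $x_1,\dots,x_m$. They satisfy $\E\sup_{t\le T}|X^i(t)|^p\le C_p|x_i|^p$ for every finite $p$. Hence the stochastic integrals in It\^o's formula for $X^1\ot\cdots\ot X^m$ have mean zero, and
\begin{equation}\label{ito}
\E\big[X^1(t)\ot\cdots\ot X^m(t)\big]=\cE_m(t)(x_1\ot\cdots\ot x_m).
\end{equation}

We use this twice. For $\cH=H$ and $L=K$, we write $\cV_m(t)$ instead of $\cE_m(t)$, and we set
\[
\cU_m(t)=\Phi(t)^{\ot m}\cV_m(t).
\]
From now on the symbols $\cH$, $L$ and $\cE_m$ refer to the process $X=(V,\eta)$, that is,
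\[
\cH=H\oplus Y_T,\qquad L(t)(v,\eta)=\big(K(t)v,\ \pi_t\cO_TK(t)v\big).
\]
With $J\xi=(\xi,\cO_T\xi)$ and $\Pi(v,\eta)=\eta$, we define the bounded operator
\begin{equation}\label{M}
\cM_m^T=\Pi^{\ot m}\cE_m(T)J^{\ot m}:\ H^{\ot m}\to Y_T^{\ot m}.
\end{equation}
Thus $\cM_1^T=\Pi J=\cO_T$. Let $Z^\xi$, $V^\xi$, $\eta^\xi$ and $y^\xi$ correspond to the deterministic initial state $\xi$. For $U=\xi_1\ot\cdots\ot\xi_m$, Lemma \ref{rep} and \eqref{ito} give
\begin{equation}\label{meaning}
\cU_m(t)U=\E\big[Z^{\xi_1}(t)\ot\cdots\ot Z^{\xi_m}(t)\big],\qquad
\cM_m^TU=\E\big[y^{\xi_1}\ot\cdots\ot y^{\xi_m}\big].
\end{equation}
Given $\cF_0$, the observation $y$ has the law of $y^\xi$ with $\xi=Z_0$. Therefore
\begin{equation}\label{cond0}
\E|y|^m\le C_m\E|Z_0|^m,\qquad \E\big[y^{\ot m}\,\big|\,\cF_0\big]=\cM_m^TZ_0^{\ot m}
\end{equation}
for $Z_0\in L^{\max(m,2)}$. In particular, \emph{the estimate \eqref{main} holds whenever $\cM_m^T$ is bounded below}.

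For $0<\tau<T$, let $r_-$ and $r_+$ be the restrictions of a function in $Y_T$ to the time intervals $(0,\tau)$ and $(\tau,T)$. Let $\cM_m^{\tau,T}$ be the operator \eqref{M} for the equation started at time $\tau$ and observed during $(\tau,T)$. From \eqref{meaning}, conditioning on $\cF_\tau$ for the second identity, we obtain
\begin{equation}\label{markov}
r_-^{\ot m}\cM_m^T=\cM_m^\tau,\qquad r_+^{\ot m}\cM_m^T=\cM_m^{\tau,T}\,\cU_m(\tau).
\end{equation}
So $\ker\cM_m^T$ decreases with $T$, and a lower bound for $\cM_m^T$ persists when $T$ increases.

For $\kappa\in\mathbb C$, define $\cM_m^T(\kappa)$ on the complexified spaces by \eqref{M}, with $L^{(m)}$ replaced by $\kappa L^{(m)}$. The Picard series shows that it is an entire function of $\kappa$. Moreover $\cM_m^T(0)=\cO_T^{\ot m}$, and for real $\sigma$ the operator $\cM_m^T(\sigma^2)$ is the moment operator for the noise coefficient $\sigma b_4$.

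Finally, we need an observability estimate for waves with values in a Hilbert space. It rests on the following Carleman estimate. This is the one derived in \cite[Section 3]{Lu}, in the deterministic case and without lower order terms; see also \cite{FYZ,DZZ}. The conditions on the parameters in \cite{Lu} are met because of \eqref{norm}.

\begin{lemma}\label{carl}
Assume Condition \ref{cond} and \eqref{norm}. Let $T>T_0$, let $(T_0/T)^2<c_1<T_0/T$, and put $\phi=d(x)-c_1(t-T/2)^2$. There are $C,\lambda_0>0$ such that
\[
\int_Qe^{2\lambda\phi}\big(\lambda u_t^2+\lambda|\nabla u|^2+\lambda^3u^2\big)\le C\int_Qe^{2\lambda\phi}|u_{tt}-\cL u|^2+C\lambda\int_{\Sigma_0}e^{2\lambda\phi}|\pn u|^2
\]
for all $\lambda\ge\lambda_0$ and all $u$ with $(u,u_t)\in C([0,T];H)$ and $u_{tt}-\cL u\in L^2(Q)$ which vanish near $t=0$ and $t=T$.
\end{lemma}

Let $\cX$ be a separable Hilbert space. We identify $H\ot\cX$ with $H_0^1(G;\cX)\times L^2(G;\cX)$. Normal derivatives of $\cX$-valued waves are taken componentwise in an orthonormal basis. By \eqref{hidden}, they belong to $Y_T\ot\cX$.

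\begin{proposition}\label{vec}
Assume Condition \ref{cond}, and let $T>T_0$ and $M\ge0$. There is a constant $C$ with the following property. If $W=(w,w_t)\in C([0,T];H\ot\cX)$ satisfies
\begin{equation}\label{ineq}
|w_{tt}-\cL w|_\cX\le M\big(|w_t|_\cX+|\nabla w|_{\cX^n}+|w|_\cX\big)\quad\text{a.e. in }Q,
\end{equation}
then $|W(0)|_{H\ot\cX}\le C|\pn w|_{Y_T\ot\cX}$.
\end{proposition}

\begin{proof}
The energy identity and Gronwall's inequality give $C^{-1}|W(0)|\le|W(t)|\le C|W(0)|$ on $[0,T]$. Since $c_1T^2/4>R_1^2$, there is $\delta>0$ such that $\phi\le0$ when $t\notin[\delta,T-\delta]$. Since $d>0$, there are $\varepsilon>0$ and an interval $I_0\subset[\delta,T-\delta]$ around $T/2$ such that $\phi\ge\varepsilon$ on $I_0\times G$.

Take $\chi\in C_0^\infty(0,T)$ with $\chi=1$ on $[\delta,T-\delta]$, and put $u=\chi w$. By \eqref{ineq},
\[
|u_{tt}-\cL u|\le M(|u_t|+|\nabla u|+|u|)+C\,1_{\{t\notin[\delta,T-\delta]\}}(|w_t|+|w|).
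\]
Apply Lemma \ref{carl} to each component of $u$ and add the results. For large $\lambda$, the term with the factor $M$ is absorbed by the left-hand side. Keeping only $I_0\times G$ on the left, we find
\[
e^{2\lambda\varepsilon}|W(0)|^2\le C|W(0)|^2+C\lambda e^{2\lambda R_1^2}|\pn w|^2_{Y_T\ot\cX}.
\]
It remains to fix $\lambda$ large enough.
\end{proof}

With $\cX=\R$, this contains \eqref{det} for $T>T_0$.

\section{Proof of Theorem \ref{th1}}

We begin with two propositions. They hold for time-dependent coefficients and do not use Condition \ref{cond}.

Let $m\ge2$ and $\cX=H^{\ot(m-1)}$. For $U\in H^{\ot m}=H\ot\cX$, put
\begin{equation}\label{W}
W_U(t)=\big(I\ot\cU_{m-1}(t)^{-1}\big)\cU_m(t)U,\qquad D(t)=\cV_{m-1}(t)^{-1}S_K(t)\cV_{m-1}(t).
\end{equation}
In words, all $m$ factors evolve together, and then the evolution of the last $m-1$ factors is undone. The operators $D(t)$ on $\cX$ are bounded, locally uniformly in $t$.

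\begin{proposition}\label{fact}
We have $W_U=(w,w_t)$, where $w=w_U$ is the $\cX$-valued finite energy solution of
\begin{equation}\label{weq}
w_{tt}-\cL w=b_1w_t+b_2\cdot\nabla w+b_3w+b_4D(t)w,\qquad w|_\Gamma=0,\qquad (w(0),w_t(0))=U.
\end{equation}
Moreover, for $0<\tau<T$,
\begin{equation}\label{factor}
\big(r_-\ot r_+^{\ot(m-1)}\big)\cM_m^TU=\big(I\ot\cM_{m-1}^{\tau,T}\,\cU_{m-1}(\tau)\big)\,\big(\pn w_U|_{(0,\tau)\times\Gamma_0}\big).
\end{equation}
\end{proposition}

\begin{proof}
Write $W_U=(\Phi\ot I)\widetilde W$ with $\widetilde W=(I\ot\cV_{m-1}^{-1})\cV_mU$. By \eqref{split} for $K$,
\[
\widetilde W'=(I\ot\cV_{m-1}^{-1})(K\ot S_K)\cV_mU=(K\ot D)\widetilde W.
\]
Hence
\[
W_U(t)=(\Phi(t)\ot I)\Big[U+\int_0^t\big(\Phi(s)^{-1}N(s)\ot D(s)\big)W_U(s)\,ds\Big].
\]
Since $(N\ot D)W_U=(0,b_4Dw)$, this is Duhamel's formula for \eqref{weq}. Applying \eqref{duh} to each component, we also get
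\begin{equation}\label{trace}
\pn w_U|_{(0,\tau)\times\Gamma_0}=(\cO_\tau\ot I)U+\int_0^\tau\big(\pi_s\cO_\tau K(s)\ot D(s)\big)\widetilde W(s)\,ds.
\end{equation}

Both sides of \eqref{factor} are bounded and linear in $U$, so we may take $U=\xi_1\ot\cdots\ot\xi_m$. Use the process \eqref{eta} with $\tau$ in place of $T$, so that $\eta^{\xi_1}(\tau)=r_-y^{\xi_1}$. Set
\[
\Xi(t)=\E\big[\eta^{\xi_1}(t)\ot V^{\xi_2}(t)\ot\cdots\ot V^{\xi_m}(t)\big],\qquad 0\le t\le\tau.
\]
It\^o's formula gives
\[
\Xi'=\big(I\ot K^{(m-1)}\big)\Xi+\big(\pi_t\cO_\tau K\ot S_K\big)\cV_mU,\qquad \Xi(0)=(\cO_\tau\ot I)U.
\]
Therefore the derivative of $(I\ot\cV_{m-1}^{-1})\Xi$ is $(\pi_t\cO_\tau K\ot D)\widetilde W$. Comparing with \eqref{trace}, we see that $\Xi(\tau)=(I\ot\cV_{m-1}(\tau))\pn w_U$. Applying $\Phi(\tau)$ in each of the last $m-1$ factors, we obtain
\begin{equation}\label{mixed}
\E\big[r_-y^{\xi_1}\ot Z^{\xi_2}(\tau)\ot\cdots\ot Z^{\xi_m}(\tau)\big]=(I\ot\cU_{m-1}(\tau))\,\pn w_U.
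\end{equation}
Finally, $r_-y^{\xi_1}$ is $\cF_\tau$-measurable. The increments of $B$ after $\tau$ are independent of $\cF_\tau$, and the coefficients are deterministic. Hence
\[
\E\big[r_+y^{\xi_2}\ot\cdots\ot r_+y^{\xi_m}\,\big|\,\cF_\tau\big]=\cM_{m-1}^{\tau,T}\big(Z^{\xi_2}(\tau)\ot\cdots\ot Z^{\xi_m}(\tau)\big).
\]
So applying $I\ot\cM_{m-1}^{\tau,T}$ to \eqref{mixed} gives \eqref{factor}.
\end{proof}

For $m\ge3$ the operator $L^{(m)}$ is in general not compact, since $L_iL_j$ acts on only two factors. However, a factor at high frequency almost decouples from the others, and these are governed by $\cM_{m-1}^T$. The next proposition makes this precise.

\begin{proposition}\label{high}
Let $m\ge2$, $T>0$ and $\kappa\in\mathbb C$. If $\cO_T$ and $\cM_{m-1}^T(\kappa)$ are bounded below, then there are $k$ and $C$ such that
\begin{equation}\label{highest}
|U|\le C\big(|\cM_m^T(\kappa)U|+|P_k^{\ot m}U|\big)\qquad\text{for all }U\in H^{\ot m}.
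\end{equation}
\end{proposition}

\begin{proof}
We drop $T$ and $\kappa$ from the notation for $\cM_m$, and $\kappa$ from that for $\cE_m$. By \eqref{split} and variation of constants,
\[
\cE_m(T)=I\ot\cE_{m-1}(T)+\kappa\int_0^T\Big(L(t)\ot\cE_{m-1}(T)\cE_{m-1}(t)^{-1}S_L(t)\Big)\cE_m(t)\,dt.
\]
Thus
\[
\cM_m=\cO_T\ot\cM_{m-1}+\int_0^T\big(\Pi L(t)\ot I\big)R(t)\,dt,
\]
where the operators $R(t):H^{\ot m}\to\cH\ot Y_T^{\ot(m-1)}$ are uniformly bounded. Multiplying on the left by $P_k^\perp\cO_T^\dagger\ot I$, we get
\[
\big|(P_k^\perp\ot\cM_{m-1})U\big|\le C|\cM_mU|+C\varepsilon_k|U|,\qquad \varepsilon_k=\int_0^T\big\|P_k^\perp\cO_T^\dagger\Pi L(t)\big\|\,dt,
\]
with $C$ independent of $k$. The operator $\cO_T^\dagger\Pi L(t)$ is compact, because it factors through $K(t)$. So the integrand tends to zero for each $t$, and $\varepsilon_k\to0$ by dominated convergence. Since $I\ot\cM_{m-1}$ is bounded below, it follows that
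\[
|(P_k^\perp\ot I)U|\le C|\cM_mU|+C\varepsilon_k|U|.
\]
The operator $\cM_m$ intertwines the permutations of the factors. Hence the same bound holds with $P_k^\perp$ acting on any one of the $m$ factors. Now
\[
I-P_k^{\ot m}=\sum_{i=1}^mP_k^{\ot(i-1)}\ot P_k^\perp\ot I^{\ot(m-i)},
\]
so $|U|\le|P_k^{\ot m}U|+Cm|\cM_mU|+Cm\varepsilon_k|U|$. Choose $k$ with $Cm\varepsilon_k\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
The coefficients are now independent of time. By \eqref{meaning} and the Markov property, each $\cU_m(\cdot)$ is a semigroup, and $\cM_m^{\tau,T}$ equals $\cM_m^{T-\tau}$ up to a translation in time. There are three steps.

\medskip
{\bf Step 1.} We prove the following claim. \emph{Let $m\ge1$ and $0<T_1<T_2$. Suppose that $\ker\cM_m^{T_1}$ is finite dimensional and, if $m\ge2$, that $\cM_{m-1}^{T_1}$ is bounded below. Then $\cM_m^{T_2}$ is injective.}

The spaces $\cN_s=\ker\cM_m^s$, $s\in[T_1,T_2]$, decrease with $s$, and their dimensions take finitely many values. So there are $T_1\le a<b\le T_2$ with $\cN_a=\cN_b=:\cN$. It suffices to show that $\cN=\{0\}$. Put $h=b-a$. The second identity in \eqref{markov}, with $(\tau,T)=(h,b)$, gives $\cU_m(h)\cN_b\subset\cN_a$. Hence
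\begin{equation}\label{inv}
\cU_m(jh)\cN\subset\cN,\qquad j=0,1,2,\dots
\end{equation}

Suppose first that $m\ge2$, and use \eqref{factor} with $(\tau,T)=(h,b)$. The operator $\cM_{m-1}^{h,b}$ is bounded below, since $b-h=a\ge T_1$, and $\cU_{m-1}(h)$ is invertible. We conclude that
\begin{equation}\label{short}
\pn w_U=0\quad\text{on }(0,h)\times\Gamma_0,\qquad\text{for every }U\in\cN.
\end{equation}
The semigroup property and \eqref{W} give
\begin{equation}\label{shift}
W_U(jh+s)=\big(I\ot\cU_{m-1}(jh)^{-1}\big)W_{\cU_m(jh)U}(s).
\end{equation}
For $m=1$ we take $\cX=\R$, $\cU_0=1$, $D=0$ and $W_U(t)=\Phi(t)U$. Then \eqref{weq}, \eqref{short} and \eqref{shift} are immediate.

Let $U\in\cN$. The operator $\cU_{m-1}(jh)^{-1}$ in \eqref{shift} acts only on the values in $\cX$, so it commutes with $\pn$. By \eqref{inv}--\eqref{shift}, $\pn w_U=0$ on $(0,\infty)\times\Gamma_0$. By \eqref{weq}, $w_U$ satisfies \eqref{ineq} on $(0,T_0+1)\times G$ for some $M$. Proposition \ref{vec} yields $U=W_U(0)=0$, and the claim is proved.

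\medskip
{\bf Step 2.} We show by induction on $m$ that $\cM_m^T$ is bounded below for every $T>T_*$. For $m=1$ this is the definition of $T_*$. Let $m\ge2$, assume the assertion for $m-1$, and take $T_*<T_1<T$. By Proposition \ref{high} with $\kappa=1$, both $\cM_m^{T_1}$ and $\cM_m^T$ have finite dimensional kernel and closed range. By Step 1, $\cM_m^T$ is injective. Hence it is bounded below, and \eqref{main} follows from \eqref{cond0}.

\medskip
{\bf Step 3.} Let $T<T_*$. We first check that there is no $k$ for which $\cO_T$ is bounded below on $P_k^\perp H$. Otherwise we would have $|\xi|\le C(|\cO_s\xi|+|P_k\xi|)$ for all $\xi\in H$ and all $s\ge T$. By Step 1 with $m=1$, $\cO_s$ would be injective, and hence bounded below, for $s\in(T,T_*)$. This contradicts the definition of $T_*$.

So there are unit vectors $\xi_k\in P_k^\perp H$ with $\cO_T\xi_k\to0$. They tend to zero weakly and $K(s)$ is compact. Therefore $\delta_k=\int_0^T|K(s)\xi_k|^2ds\to0$. From
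\[
V^{\xi_k}(t)-\xi_k=\int_0^tK(V^{\xi_k}-\xi_k)\,dB+\int_0^tK\xi_k\,dB
\]
and Gronwall's inequality we get $\E|V^{\xi_k}(t)-\xi_k|^2\le C\delta_k$. Then \eqref{eta} gives
\[
\E|y^{\xi_k}|^2\le|\cO_T\xi_k|^2+C\delta_k\to0.
\]
Every moment of $|y^{\xi_k}|$ is bounded uniformly in $k$, so $\E|y^{\xi_k}|^m\to0$ by the Cauchy--Schwarz inequality. For $Z_0=\xi_k$ and $\hat Z_0=0$, the left-hand side of \eqref{main} equals $1$, while the norm on the right tends to $0$. Thus \eqref{main} fails for every $m$.
\end{proof}

\section{Proof of Theorem \ref{th2}}

In both parts we show that the relevant moment operators are bounded below.

\begin{proof}[Proof of Theorem \ref{th2}{\rm(i)}]
We argue by induction on $m$, for all equations of the form \eqref{eq} at once. The case $m=1$ is Proposition \ref{vec} with $\cX=\R$. Let $m\ge2$ and $T>mT_0$. Choose $\tau>T_0$ with $T-\tau>(m-1)T_0$. The equation started at time $\tau$ is again of the form \eqref{eq}. So $\cM_{m-1}^{\tau,T}$ is bounded below by the induction hypothesis, and the same is true of $I\ot\cM_{m-1}^{\tau,T}\cU_{m-1}(\tau)$. We apply Proposition \ref{vec} to \eqref{weq} on $(0,\tau)$, and then use \eqref{factor}. This gives
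\[
|U|\le C|\pn w_U|_{Y_\tau\ot\cX}\le C\big|\big(r_-\ot r_+^{\ot(m-1)}\big)\cM_m^TU\big|\le C|\cM_m^TU|.\qedhere
\]
\end{proof}

For the second part we use a classical form of the analytic Fredholm alternative \cite{GK}. We include its short proof.

\begin{lemma}\label{fred}
Let $\cD\subset\mathbb C$ be open and connected. Let $R(\kappa)$, $\kappa\in\cD$, be a holomorphic family of bounded operators between Hilbert spaces, each with finite dimensional kernel and closed range. If $R(\kappa)$ is injective for one $\kappa$, then it is injective outside a discrete subset of $\cD$.
\end{lemma}

\begin{proof}
Fix $\kappa_0\in\cD$, and let $F$ and $F'$ be the kernel and the range of $R(\kappa_0)$. Write $R(\kappa)$ as a block matrix $(R_{ij}(\kappa))$ from $F^\perp\oplus F$ to $F'\oplus(F')^\perp$. Near $\kappa_0$ the block $R_{11}$ is invertible. There $R(\kappa)$ is injective if and only if $\widetilde R=R_{22}-R_{21}R_{11}^{-1}R_{12}$ is injective on $F$. This is automatic when $F=\{0\}$. Otherwise it means that the holomorphic function $\widetilde R(\kappa)e_1\wedge\cdots\wedge\widetilde R(\kappa)e_r$ is nonzero at $\kappa$, where $e_1,\dots,e_r$ is a basis of $F$.

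So there are two kinds of points $\kappa_0$. Either $R$ is injective on a punctured neighborhood of $\kappa_0$, or it is injective nowhere near $\kappa_0$. The points of each kind form an open set. A point of injectivity is of the first kind. As $\cD$ is connected, all points are of the first kind.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}{\rm(ii)}]
Let $\cD_m$ be the set of $\kappa\in\mathbb C$ for which $\cM_1^T(\kappa),\dots,\cM_m^T(\kappa)$ are all bounded below. It is open. It contains $0$, since $\cM_j^T(0)=\cO_T^{\ot j}$.

We claim that $\mathbb C\setminus\cD_m$ is at most countable. For $m=1$ it is empty, by \eqref{det}. Assume the claim for $m-1$. Then $\cD_{m-1}$ is connected, being the complement of a countable subset of the plane. By Proposition \ref{high}, $\cM_m^T(\kappa)$ has finite dimensional kernel and closed range for every $\kappa\in\cD_{m-1}$. Lemma \ref{fred} shows that $\cD_{m-1}\setminus\cD_m$ is discrete, which proves the claim. The set
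\[
\cS=\Big\{\sigma\in\R:\ \sigma^2\notin\bigcap_{m\ge1}\cD_m\Big\}
\]
has the required properties.
\end{proof}

\section{A state observation problem with unobserved noise}

We first show that a single record does not determine the state, even if the whole boundary is observed for an arbitrarily long finite time.

\begin{proposition}\label{single}
Let $G$ be the unit ball of $\R^n$, $\Gamma_0=\Gamma$, $\cL=\Delta$, $b_1=b_2=b_3=0$ and $b_4=1$. There are linearly independent states $\xi_1,\xi_2,\ldots\in H$ such that, for every $T>0$, the laws of $y^{\xi_1},y^{\xi_2},\dots$ on $Y_T$ are mutually absolutely continuous. In particular, no Borel map $\Theta:Y_T\to H$ satisfies $\Theta(y^\xi)=\xi$ almost surely for both $\xi=\xi_1$ and $\xi=\xi_2$.
\end{proposition}

\begin{proof}
Let $\varphi_k$ be the radial Dirichlet eigenfunctions, with $-\Delta\varphi_k=\omega_k\varphi_k$. Their normal derivatives are nonzero constants, so we may normalize them by $\pn\varphi_k=1$. For $\xi_k=(\varphi_k,0)$ the solution is $z=a(t)\varphi_k(x)$, and the observation is $y(t,x)=a(t)$, where
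\[
da'=a\,d\big(B(t)-\omega_kt\big),\qquad a(0)=1,\quad a'(0)=0.
\]
By the Cameron--Martin theorem, $B(t)-\omega_kt$ is a Brownian motion on $[0,T]$ under a probability equivalent to $\mathbb P$. Under that probability the law of $a$ does not depend on $k$. This proves the first assertion. It follows that if $\Theta(y^{\xi_1})=\xi_1$ almost surely, then also $\Theta(y^{\xi_2})=\xi_1$ almost surely.
\end{proof}

Condition \ref{cond} holds in this example, so \eqref{lu} is valid for large $T$. The three questions of \cite[Section 5]{Lu} therefore need a new formulation when $B$ is not observed. Let $\cP_2(H)$ be the space of probability measures on $H$ with finite second moment, equipped with the Wasserstein distance $\cW_2$. For $\mu\in\cP_2(H)$, let $\Lambda_T\mu\in\cP_2(Y_T)$ be the law of $y$ when $Z_0$ has law $\mu$. We enlarge the probability space whenever this is needed. The questions become the following.

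\begin{itemize}
\item {\bf Identifiability}. Does $\Lambda_T\mu$ determine $\mu$?
\item {\bf Stability}. Does $\mu$ depend continuously on $\Lambda_T\mu$?
\item {\bf Reconstruction}. Can $\mu$ be recovered from independent records $y_1,y_2,\dots$ with law $\Lambda_T\mu$, each having its own initial state and its own noise?
\end{itemize}

Corollary \ref{cor} answers the first one for determinate laws.

\begin{proof}[Proof of Corollary \ref{cor}]
Fix $m\ge2$. In each of the three cases there is a time $T$ for which $y$ and $\hat y$ have the same law in $Y_T$, and $\cO_T$ and $\cM_m^T$ are bounded below. By \eqref{cond0}, $\cO_T\hat Z_0=\E[\hat y|\cF_0]$. Jensen's inequality gives
\[
\E|\hat Z_0|^m\le C\,\E|\hat y|^m=C\,\E|y|^m\le C\,\E|Z_0|^m<\infty.
\]
So \eqref{main} applies with the orders $1$ and $m$. As $m$ is arbitrary, $Z_0$ and $\hat Z_0$ have the same moments of all orders. The law of $Z_0$ is determinate, so the two laws coincide.
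\end{proof}

The other two questions are answered next.

\begin{theorem}\label{th3}
Assume either the hypotheses of Theorem \ref{th1} with $T>T_*$, or those of Theorem \ref{th2}{\rm(ii)} with $\sigma\notin\cS$. Let $\mu\in\cP_2(H)$, and let $y_1,y_2,\dots$ be independent with law $\Lambda_T\mu$.
\begin{enumerate}
\item[\rm(i)] If $\int|\xi|^{2m}d\mu<\infty$, then $U_\ell=(\cM_m^T)^\dagger\big(\frac1\ell\sum_{j=1}^\ell y_j^{\ot m}\big)$ is an unbiased estimator of $\int\xi^{\ot m}d\mu$, and
\[
\E\Big|U_\ell-\int\xi^{\ot m}d\mu\Big|^2\le\frac C\ell\int|\xi|^{2m}d\mu,
\]
with $C$ independent of $\mu$ and $\ell$.
\item[\rm(ii)] Let $\mu$ be determinate. If $\mu_k\in\cP_2(H)$ and $\cW_2(\Lambda_T\mu_k,\Lambda_T\mu)\to0$, then $\cW_2(\mu_k,\mu)\to0$.
\item[\rm(iii)] Let $\mu$ be determinate, and put $\rho_\ell=\frac1\ell\sum_{j=1}^\ell\delta_{y_j}$. Let $\mu_\ell$ minimize $\cW_2(\Lambda_T\,\cdot\,,\rho_\ell)$ over $\cP_2(H)$ up to an error $1/\ell$. Then $\cW_2(\mu_\ell,\mu)\to0$ almost surely.
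\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{cond0}, the tensors $y_j^{\ot m}$ have mean $\cM_m^T\int\xi^{\ot m}d\mu$ and second moment at most $C\int|\xi|^{2m}d\mu$. They are independent, and the assertion follows.

(ii) Let $p_j$ be finite rank orthogonal projections increasing to the identity of $Y_T$. We use the standard compactness criterion in $\cP_2(Y_T)$. A family of laws is relatively compact if and only if $|y|^2$ is uniformly integrable and $\E|y-p_jy|^2\to0$ uniformly over the family.

The convergent sequence $\Lambda_T\mu_k$ has both properties. By Jensen's inequality, they pass from $y$ to $\E[y|\cF_0]=\cO_TZ_0$. Hence the images of the $\mu_k$ under $\cO_T$ form a relatively compact set. Applying $\cO_T^\dagger$, we see that $\{\mu_k\}$ is relatively compact in $\cP_2(H)$.

The map $\Lambda_T$ is Lipschitz for $\cW_2$. Indeed, we may couple two initial states optimally, drive both solutions by the same Brownian motion, and apply \eqref{cond0} to their difference. So every limit point $\hat\mu$ of $\{\mu_k\}$ satisfies $\Lambda_T\hat\mu=\Lambda_T\mu$. Corollary \ref{cor} gives $\hat\mu=\mu$.

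(iii) Almost surely, the empirical measures $\rho_\ell$ converge to $\Lambda_T\mu$ weakly and with their second moments, hence in $\cW_2$. Moreover,
\[
\cW_2(\Lambda_T\mu_\ell,\Lambda_T\mu)\le2\,\cW_2(\rho_\ell,\Lambda_T\mu)+1/\ell.
\]
Now apply (ii).
\end{proof}

\section{Further comments and open problems}\label{sec6}

\begin{itemize}

\item {\bf Exceptional intensities and the role of the geometry}

The proof of Theorem \ref{th2}(ii) uses only \eqref{det} and the compactness of the noise operator. In this generality, exceptional intensities do occur. Consider the system
\[
dx_1=-(x_2+x_3)dt+x_2\,dB,\qquad dx_2=x_2\,dt+x_3\,dB,\qquad dx_3=-x_3\,dt+x_3\,dB,
\]
with the observation $y=x_1$. Without noise, $(y,y',y'')=(x_1,-x_2-x_3,-x_2+x_3)$. So the system is observable, and the analogue of \eqref{lu} follows by conditioning on $\cF_0$. On the other hand, the second moments $c_{ij}=\E x_ix_j$ satisfy
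\[
\begin{array}{lll}
c_{11}'=c_{22}-2c_{12}-2c_{13},\quad&c_{12}'=c_{12}-c_{22},\quad&c_{13}'=-c_{13}-c_{33},\\[1mm]
c_{22}'=2c_{22}+c_{33},&c_{23}'=c_{33},&c_{33}'=-c_{33}.
\end{array}
\]
No right-hand side contains $c_{23}$. For $t\ge s$, the correlation $\E[y(t)y(s)]$ is a linear combination of $c_{11}(s)$, $c_{12}(s)$ and $c_{13}(s)$. Hence it does not depend on $c_{23}(0)$, and the estimate of order two fails for every $T$.

Under the hypotheses of Theorem \ref{th1}, this is excluded by Proposition \ref{vec}. The potential in \eqref{weq} depends on time even when the $b_i$ do not. For internal observation, the geometric control condition is known to be insufficient for general time-dependent potentials \cite{LLZZ}. We do not know whether Condition \ref{cond} can be dropped from Theorem \ref{th1}. We also do not know whether the time $mT_0$ in Theorem \ref{th2}(i) can be made independent of $m$.

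\item {\bf Laws which are not determined by their moments}

Corollary \ref{cor} needs one of the two laws to be determinate. For arbitrary laws in $\cP_2(H)$, our results identify the mean, the covariance and all higher moments that are finite. The injectivity of $\Lambda_T$ on the whole of $\cP_2(H)$ remains open.

\item {\bf The size of the constants}

The constant in Theorem \ref{th1} comes from a compactness argument, and we have no bound on its growth in $m$. For this reason parts (ii) and (iii) of Theorem \ref{th3} come without a rate.

\item {\bf Random coefficients and semilinear equations}

Both are covered in \cite{Lu}, where the noise path is shared. In these cases the moments no longer satisfy closed equations, and our method does not apply. For a semilinear equation with Lipschitz nonlinearities, we do not even know whether the law of the observation determines a deterministic initial state.

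\end{itemize}

\end{document}
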